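# Spurious Certainty and Worst-Case Hardness in Bayesian Quantification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Class prevalences in an unlabeled data set can be inferred from the outputs of a black-box classifier. The Bayesian model of Ziegler and Czyż does this without inverting the confusion matrix, and was proposed as tractable and informative about uncertainty even when that matrix is degenerate. We establish limits on both properties for data generated by the model itself. First, consider a classifier with $K$ outputs and $L$ classes whose confusion matrix has rank $r<\min(K,L)$. For fixed $L$, bounded likelihood ratios, class proportions bounded below and comparable sample sizes, the largest expected posterior variance attainable in the large-data limit by a bounded, continuous, positive prior is of order $(K-r)^{-1/2}$. Thus every such prior reports near certainty from a useless classifier with many outputs. Then we show that, when $L$ is part of the input, approximating the posterior mean of one prevalence within $1/2-\varepsilon$ is NP-hard under randomized reductions. This holds for flat priors, $K=L$, and typical data from a worst-case invertible confusion matrix.

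## 1 Introduction

Suppose that a screening assay returns one of $K$ readings, and that a health authority wants to know how common each of $L$ conditions is. The authority has readings from a validation study with known diagnoses and from a survey without them. If the distribution of readings given the condition is the same in both groups, the two data sets can be combined to estimate the prevalences. This is the quantification problem.

Classical methods solve a linear system involving the confusion matrix (Lipton et al., 2018; Vaz et al., 2019). Ziegler and Czyż (2023) instead put a prior on both the matrix and the prevalences. They give a consistency theorem for the maximum a posteriori estimate when the matrix has rank $L$.

They also describe two informal advantages of the Bayesian approach. If the assay cannot separate some conditions, the posterior should stay diffuse in those directions. And since the likelihood depends only on a small table of counts, the posterior should be cheap to sample. We ask how far these two statements can be turned into guarantees.

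We obtain three results.

1. We find the large-data limit of the posterior at every rank $r$, for bounded, continuous, positive priors and comparable sample sizes. It is the prior restricted to the identified set exactly when $r=\min(K,L)$. Otherwise it is random.
2. We show that no prior in this class repairs the rank-deficient case. For fixed $L$, bounded likelihood ratios and class proportions bounded below, the largest attainable limiting expected variance is $\Theta((K-r)^{-1/2})$.
3. We show that posterior inference is NP-hard in the worst case when $L$ may grow, for every fixed symmetric Dirichlet parameter $\alpha\ge1$. On typical data from our instances, the posterior puts one prevalence near 0 or near 1 according to the answer to a MAX-CUT problem. Its true value is near $1/2$, and least squares on grouped counts recovers it.

## 2 Limits of the Discrete Model

### 2.1 Model and Notation

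Let $\varphi_{lk}$ be the probability of output $k$ in class $l$, and let $\varphi_l\in\mathbb R^K$ be the $l$th row of $\varphi$. The class proportions are $\pi$ in the labeled population and $p$ in the unlabeled one. (Ziegler and Czyż write $\pi'$ for $p$.) We observe $N$ independent label–output pairs and, independently, $N'$ outputs drawn from $\varphi_0:=\varphi^Tp$.

We treat the unlabeled sample as class $0$. For $l=0,\dots,L$, let $N_l$ be the number of observations in class $l$, so that $N_0=N'$. Let $\hat\varphi_l$ be their vector of output frequencies. Stars denote true parameters, all of whose entries are positive, and $|\cdot|$ is the Euclidean norm.

A prior is *regular* if it has a bounded, continuous, strictly positive density $w(\pi,p,\varphi)$ on the product of open simplices. This includes both Dirichlet priors used by Ziegler and Czyż. We write $\Pi_N$ for the marginal posterior of $p$, and $\operatorname{Var}(\Pi_N)$ for the trace of its covariance matrix.

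In Subsections 2.2 and 2.3 the true parameters and the prior are fixed, while $N\to\infty$ and $N'/N\to\lambda_0\in(0,\infty)$. Put $\lambda_l=\pi_l^*$ for $l\ge1$, and
$$\Gamma_l=\frac{\operatorname{diag}(\varphi_l^*)-\varphi_l^*\varphi_l^{*T}}{\lambda_l},\qquad V(p)=\Gamma_0+\sum_{l=1}^Lp_l^2\,\Gamma_l .$$

### 2.2 The Posterior at Every Rank

Let $r=\operatorname{rank}\varphi^*$. The identified set
$$\mathcal F=\{p\in(0,1)^L:\ \varphi^{*T}p=\varphi_0^*\}$$
is a subset of the simplex of dimension $L-r$. All its points give the same distribution of the data.

Let $\nu=K-r$, and let the columns of the $K\times\nu$ matrix $B$ be a basis of $\ker\varphi^*$. For independent $Z_l\sim\mathcal N(0,\Gamma_l)$, define
$$\xi(p)=B^T\Big(Z_0-\sum_{l=1}^Lp_lZ_l\Big),\qquad \Sigma(p)=B^TV(p)B .$$
Appendix A contains the proof of the following limit.

**Theorem 2.1.** *For a regular prior, the random measure $\Pi_N$ converges in distribution, in the weak topology, to the measure $\Pi_\infty$ on $\mathcal F$ with density proportional to*
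$$w(\pi^*,p,\varphi^*)\,\det\Sigma(p)^{-1/2}\exp\!\Big(-\tfrac12\,\xi(p)^T\Sigma(p)^{-1}\xi(p)\Big).\tag{1}$$
*For $r=L$ this is the point mass at $p^*$. For $r=K$ the last two factors equal one. For $r<\min(K,L)$, their product is almost surely not constant on $\mathcal F$.*

### 2.3 The Best Possible Prior

A prior can cancel the determinant in (1), but it cannot anticipate the random factor. Appendix B determines how much uncertainty can be retained.

**Theorem 2.2.** *Let $r<\min(K,L)$. Suppose that all the numbers $\varphi^*_{lk}/\varphi^*_{l'k}$, $\lambda_l$ and $p_l^*$ lie in $[1/\kappa,\kappa]$. There are $c,C>0$, depending only on $L$ and $\kappa$, such that*
$$\frac{c}{\sqrt{K-r}}\ \le\ \sup_{w\text{ regular}}\ \lim_{N\to\infty}\mathbb E\operatorname{Var}(\Pi_N)\ \le\ \frac{C}{\sqrt{K-r}} .$$

The supremum includes priors chosen with knowledge of the true parameters.

The bound has a consequence for coverage. Suppose that $p_1$ ranges over an interval of length $\Lambda>0$ on $\mathcal F$. By Chebyshev's inequality, the equal-tailed 95% credible interval for $p_1$ has length at most $13\operatorname{Var}(\Pi_N)^{1/2}$. Its distribution is the same for every truth in $\mathcal F$. Its coverage, averaged uniformly over the possible true values of $p_1$, is therefore asymptotically at most $13\sqrt C\,\Lambda^{-1}(K-r)^{-1/4}$.

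### 2.4 Hardness of Inference

MAX-CUT asks whether a graph has a cut containing at least $t$ edges. It is NP-complete (Garey et al., 1976). Appendix C gives the following reduction.

**Theorem 2.3.** *Fix $\varepsilon\in(0,1/4)$ and $\alpha\ge1$. Give $\pi$, $p$ and the rows of $\varphi$ independent symmetric Dirichlet$(\alpha)$ priors. From a MAX-CUT instance one can compute in polynomial time sizes $K=L$ and $N=N'$, polynomial in the size of the graph, and rational true parameters with the following properties.*

1. *All parameters are positive, $\varphi^*$ is invertible, and $|p_1^*-1/2|\le\varepsilon$.*
2. *With probability at least $1-\varepsilon$ over the data,*
$$\Pi_N(p_1>1-\varepsilon)\ge1-\varepsilon\ \text{ if the answer is yes},\qquad \Pi_N(p_1<\varepsilon)\ge1-\varepsilon\ \text{ if it is no}.$$
3. *There is an explicit grouping of classes and outputs for which least squares on the grouped counts estimates $p_1^*$ within $\varepsilon$, with probability at least $1-\varepsilon$. This remains true if $p^*$ is replaced by any other prevalence vector.*

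**Corollary 2.4.** *Fix $\varepsilon>0$ and a prior as above. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm running in time polynomial in $L,K,N,N'$ does either of the following for all sample sizes and all positive true parameters with square, invertible $\varphi^*$:*

- *approximate the posterior mean of $p_1$ within $1/2-\varepsilon$, with probability $2/3$ over the data and its own randomness;*
- *sample from a distribution whose expected total variation distance from $\Pi_N$ is at most $1/3$.*

*Proof.* Apply Theorem 2.3 with a sufficiently small parameter, simulate the data, and compare the returned value of $p_1$ with $1/2$. This decides MAX-CUT with probability at least $3/5$. ∎

The threshold $1/2$ is optimal, since the constant answer $1/2$ attains it.

## 3 Worked Examples

### 3.1 An Uninformative Classifier

Take two classes with identical rows, $\pi^*=(1/2,1/2)$ and $N=N'$. With a flat prior and $x=2p_1-1$, density (1) is proportional to
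$$(2+x^2)^{-(K-1)/2}\exp\!\Big(-\frac{|\sqrt2\,g+xg'|^2}{2(2+x^2)}\Big),$$
where $g,g'$ are independent standard normal vectors in $\mathbb R^{K-1}$. For $K=21$, the first factor is about 58 times larger at $p_1=1/2$ than at the endpoints. The data, however, contain no information about $p_1$.

### 3.2 Two Indistinguishable Classes

Take the nearly non-identifiable example of Ziegler and Czyż, and replace its last two rows by their average $(0.02,0.49,0.49)$. Then $\nu=1$, and $\mathcal F$ consists of the points $(0.6,0.2+x,0.2-x)$ with $|x|<0.2$. For $B=(0,1,-1)^T$ we get $\Sigma=0.6944+5.88x^2$. The determinant factor varies by only about 16%, which is consistent with the diffuse posterior they report.

### 3.3 Split Outputs

Let an output have probability $\psi_l$ in class $l$, for $l=0,\dots,L$. Split it into $m+1$ outputs by rolling a fair die. This changes neither the rank nor the identified set, but it multiplies $\det\Sigma(p)$ by a constant times
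$$\Big(\psi_0/\lambda_0+\sum_{l\ge1}p_l^2\psi_l/\lambda_l\Big)^m .$$
Splitting several outputs therefore makes the posterior favor small values of a weighted sum of logarithms of quadratics. Such a sum can be concave on $\mathcal F$. The proof of Theorem 2.3 makes its minimum encode a maximum cut.

## 4 Connections to Prior Work

Consistency and error bounds for identified quantification problems are given by Tasche (2017), Lipton et al. (2018) and Vaz et al. (2019). Fiksel et al. (2022) prove concentration of a generalized posterior. Kimura (2025) studies contraction under graph-based priors, assuming an invertible confusion matrix. These results do not cover the degenerate limit or the worst-case cost of inference.

In regular partially identified models, the posterior tends to the prior conditioned on the identified set (Poirier, 1998; Moon and Schorfheide, 2012). This is the case $r=K$ of Theorem 2.1.

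The closest precedents for the remaining case come from instrumental variables. Maddala (1976) observed that diffuse priors can give sharp posteriors without identification. Kleibergen and Zivot (2003) studied the effect of superfluous instruments, which play the role of our surplus outputs. Giannone et al. (2025) propose a remedy through the prior on instrument strength. Andrews and Mikusheva (2022) derive random quasi-posterior limits under weak identification.

Theorem 2.1 is a multinomial counterpart of these results, and the phenomenon should be credited to that literature. We know of no earlier matching bounds over all regular priors, as in Theorem 2.2. Its upper bound uses Gaussian integration by parts with two posterior draws, a standard device in spin glass theory (Talagrand, 2011).

The closest computational result we know is by Sontag and Roy (2011). They prove hardness of inference in latent Dirichlet allocation with known topics and adversarial documents, and their sampling result uses very small Dirichlet parameters. With known $\varphi$ and $\alpha\ge1$, our posterior would be log-concave. The hardness in Theorem 2.3 comes from integrating over $\varphi$, and it holds on typical data.

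## 5 Discussion

Theorem 2.2 indicates what a remedy must change. Suppose that $p$ is independent of $(\pi,\varphi)$ under the prior. Infinite data determine $(\pi,\varphi,\varphi^Tp)$ and depend on the parameters only through this triple. By the standard martingale argument, the posterior of $p$ tends to the prior conditioned on $\mathcal F$ for prior-almost every truth. A regular prior gives the matrices with $r<\min(K,L)$ probability zero, so the argument says nothing about them. A prior with positive mass on each rank has the desired limit at prior-almost every truth of each rank.

Our results have restrictions. Theorem 2.2 takes $N\to\infty$ first, and it is informative only when $K-r$ is large in terms of $L$ and $\kappa$. The instances in Theorem 2.3 are artificial and very ill-conditioned, and their sizes are polynomials of high degree. They rule out a general running-time guarantee, but say nothing about well-conditioned classifiers or parameters drawn from the prior. Neither result contradicts consistency for a fixed matrix of rank $L$.

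### 5.1 Societal Impact

Prevalence estimates can guide decisions in public health. A narrow credible interval from a finely discretized classifier is not by itself evidence that the classifier separates the classes. Repeating the analysis with fewer outputs is an inexpensive check.

## Appendix A. Derivation of the Limiting Posterior

We begin with formulas that are also used in Appendix C. Let $\mathbb R_0^K$ be the space of zero-sum vectors. Put $\hat Z_l=\sqrt N(\hat\varphi_l-\varphi_l^*)$ and
$$\zeta(p)=\sqrt N\Big(\hat\varphi_0-\sum_{l\ge1}p_l\hat\varphi_l\Big)=\hat Z_0-\sum_{l\ge1}p_l\hat Z_l-\sqrt N\varphi^{*T}(p-p^*).\tag{2}$$
In the coordinates $u_l=\sqrt N(\varphi_l-\hat\varphi_l)\in\mathbb R_0^K$ we have $u_0=\sum_{l\ge1}p_lu_l-\zeta(p)$. The likelihood is proportional to $\prod_{l\ge1}\pi_l^{N_l}\prod_{l\ge0}f_l(u_l)$, where
$$f_l(u)=\exp\{-N_l\,\mathrm{KL}(\hat\varphi_l\,\|\,\hat\varphi_l+u/\sqrt N)\}.$$
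We set $f_l=0$ when the second argument leaves the simplex. Pinsker's inequality and Taylor's formula give
$$f_l(u)\le e^{-N_l|u|^2/(2N)},\qquad -\log f_l(u)=(1+O(\rho))\frac{N_l}{2N}\sum_k\frac{u_k^2}{\hat\varphi_{lk}},\tag{3}$$
the second whenever $\rho:=\max_k|u_k|/(\sqrt N\hat\varphi_{lk})\le1/2$.

The function $g_l(u)=\exp(-\frac{\lambda_l}2\sum_ku_k^2/\varphi_{lk}^*)$ is proportional to the $\mathcal N(0,\Gamma_l)$ density on $\mathbb R^K_0$. By convolution,
$$\int\prod_{l\ge0}g_l(u_l)\,du_1\cdots du_L=J(p)\prod_{l\ge0}\int g_l,\tag{4}$$
where $J(p)$ is the $\mathcal N(0,V(p))$ density on $\mathbb R_0^K$, evaluated at $\zeta(p)$.

**Proof of Theorem 2.1.** By the central limit theorem and Skorokhod's representation, we may assume that $N_l/N\to\lambda_l$ and $\hat Z_l\to Z_l$ almost surely. Fix such an outcome, and write $Z(p)=Z_0-\sum_{l\ge1}p_lZ_l$.

Let $T=\ker\varphi^{*T}$, which is contained in $\mathbb R_0^L$. Write $p=x+v/\sqrt N$, with $x\in p^*+T$ and $v\in T^\perp\cap\mathbb R_0^L$. Then $x$ stays in a bounded set, and $\zeta(p)\to Z(x)-\varphi^{*T}v$.

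Integrating out $\pi$ averages $w$ against a Dirichlet distribution that concentrates at $\pi^*$. Extend $w$ by zero outside the simplices. For fixed $(x,v,u)$, the averaged density is bounded. It tends to $w(\pi^*,x,\varphi^*)$ if $x\in\mathcal F$, and to zero if $x$ has a negative entry. The remaining $x$ form a null set. By (3), $f_l\to g_l$ locally uniformly.

Since $\varphi^{*T}$ is injective on $T^\perp$, equation (2) gives $|v|\le C(1+\sum_{l\ge0}|u_l|)$ for $p$ in the simplex. The first bound in (3) then dominates the integrand by
$$C\exp\Big(-c|v|^2-c\sum_{l\ge1}|u_l|^2\Big).$$
Dominated convergence and (4) show that $\Pi_N$ converges weakly to the measure on $\mathcal F$ with density proportional to
$$w(\pi^*,x,\varphi^*)\int\mathcal N\big(Z(x)-\varphi^{*T}v;\,0,V(x)\big)\,dv .$$

The vector $\varphi^{*T}v$ ranges over the zero-sum vectors in the row space of $\varphi^*$. These form the kernel of $B^T:\mathbb R_0^K\to\mathbb R^\nu$. The kernel has dimension $r-1$, so this map is onto. Up to a factor independent of $x$, the integral is therefore the $\mathcal N(0,\Sigma(x))$ density at $B^TZ(x)=\xi(x)$. This proves (1). The last assertion is proved after Lemma B.2. ∎

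## Appendix B. Proof of the Variance Bounds

Constants in this appendix depend only on $L$ and $\kappa$. The measure $\Pi_\infty$ does not depend on the basis $B$, so choose it with $B^T\operatorname{diag}(\varphi_0^*)B=I$. Then
$$S_l:=B^T\Gamma_lB=B^T\operatorname{diag}(\varphi_l^*)B/\lambda_l$$
has eigenvalues in $[\kappa^{-2},\kappa^2]$. Define
$$A(p)=\big[S_0^{1/2},-p_1S_1^{1/2},\dots,-p_LS_L^{1/2}\big],\qquad P(p)=A(p)^T\Sigma(p)^{-1}A(p).$$
Since $\Sigma=AA^T\succeq\kappa^{-2}I$, the matrix $P(p)$ is an orthogonal projector of rank $\nu$. Its derivatives of any fixed order have operator norm $O(1)$ on $[0,1]^L$.

We can write $\xi(p)=A(p)X$, with $X$ standard normal in $\mathbb R^{(L+1)\nu}$. Thus, for a deterministic finite measure $\mu$,
$$\Pi_\infty(dp)\propto e^{-X^TP(p)X/2}\mu(dp).\tag{5}$$

Two lemmas are needed.

**Lemma B.1.** *Let $X$ be standard normal in $\mathbb R^n$. Let $M(y)$, $y\in[0,1]^d$, be a smooth family of symmetric matrices. Suppose that the mixed derivatives $\partial_SM$, $S\subseteq\{1,\dots,d\}$, have operator norm at most $a$. Then*
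$$\mathbb E\sup_y|X^TM(y)X-\operatorname{tr}M(y)|\le2^da\sqrt{2n}.$$

*Proof.* Iterating the one-dimensional inequality $\sup|f|\le\int_0^1(|f|+|f'|)$ gives $\sup|f|\le\sum_S\int|\partial_Sf|$. For every symmetric $M$, the variance of $X^TMX$ is $2\|M\|_F^2$. Apply this to each $\partial_SM(y)$. ∎

**Lemma B.2.** *For $p,p'\in[0,1]^L$ we have $\|P(p)-P(p')\|_F^2\ge c\nu|p-p'|^2$.*

*Proof.* Let $Y_l$ be the block column with $p_l'S_0^{-1/2}$ in block $0$, $S_l^{-1/2}$ in block $l$, and zeros elsewhere. Then $A(p)Y_l=(p_l'-p_l)I$ for every $p$, and in particular $P(p')Y_l=0$. Since $A(p)P(p)=A(p)$,
$$A(p)\big(P(p)-P(p')\big)Y_l=(p_l'-p_l)I .$$
Both outer factors have operator norm $O(1)$. Take squared Frobenius norms and sum over $l$. ∎

For distinct $p,p'\in\mathcal F$ and $\nu\ge1$, the quadratic form $X^T(P(p)-P(p'))X$ is therefore nonzero, so its distribution has no atoms. This proves the last assertion of Theorem 2.1.

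**Proof of Theorem 2.2.** Variance is a bounded continuous functional of measures on the closed simplex. Hence the limit in the theorem is $\mathbb E\operatorname{Var}(\Pi_\infty)$.

*Upper bound.* Let $\langle\cdot\rangle$ denote the average over independent draws $p,p'$ from (5). The vector field $G(X)=\langle P(p)X\rangle$ is smooth, and it and its derivatives grow polynomially. Its divergence is
$$\nu-\langle|P(p)X|^2\rangle+|\langle P(p)X\rangle|^2=\nu-\tfrac12\big\langle|(P(p)-P(p'))X|^2\big\rangle .$$
Gaussian integration by parts gives $\mathbb E\,X^TG(X)=\mathbb E\operatorname{div}G(X)$. Together with Lemma B.1, this yields
$$\tfrac12\,\mathbb E\big\langle|(P(p)-P(p'))X|^2\big\rangle=\mathbb E\big\langle\nu-X^TP(p)X\big\rangle\le C\sqrt\nu .$$
Applying Lemma B.1 to the family $(P(p)-P(p'))^2$ now gives
$$\mathbb E\big\langle\|P(p)-P(p')\|_F^2\big\rangle\le C'\sqrt\nu .$$
By Lemma B.2, the left side is at least $2c\nu\,\mathbb E\operatorname{Var}(\Pi_\infty)$. None of the constants depends on $\mu$.

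*Lower bound.* The derivatives of $P$ have trace zero. By Lemma B.1 and Markov's inequality, there is a constant $C_1$ such that, with probability at least $1/2$, the gradient and Hessian of $X^TP(p)X/2$ have norm at most $C_1\sqrt\nu$ throughout $[0,1]^L$. Work on this event, with the regular prior
$$w\propto\det\Sigma(p)^{1/2}\exp\big(-\kappa C_1\sqrt\nu\,|p-p^*|^2\big).$$
The density of $\Pi_\infty$ is then proportional to $e^{-U}$, where $U(p)=\kappa C_1\sqrt\nu|p-p^*|^2+X^TP(p)X/2$.

Let $\tilde p$ minimize $U$ on the closure of $\mathcal F$. The condition $\nabla U(\tilde p)\cdot(p^*-\tilde p)\ge0$ gives $|\tilde p-p^*|\le1/(2\kappa)$. Hence $\mathcal F$ contains the open ball of radius $1/(2\kappa)$ about $\tilde p$ in its affine hull, and the gradient of $U$ along $\mathcal F$ vanishes at $\tilde p$.

The Hessian of $U$ is $O(\sqrt\nu)$, so $U\le U(\tilde p)+O(1)$ within distance $\nu^{-1/4}/(2\kappa)$ of $\tilde p$ in $\mathcal F$. The normalized density is therefore at most $C\nu^{(L-r)/4}$ everywhere. For small $c$, every ball of radius $c\nu^{-1/4}$ has mass at most $1/2$. Thus $\operatorname{Var}(\Pi_\infty)\ge c^2\nu^{-1/2}/2$ on this event. ∎

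## Appendix C. Proof of Hardness

We prove Theorem 2.3 with $2\varepsilon$ in place of $\varepsilon$, and we may take $\varepsilon$ rational. Throughout, $N'=N$ and $\lambda_0=1$.

### C.1 A Finite-Sample Approximation

**Lemma C.1.** *Let $H\ge2$ bound $L$, $K$, $\alpha$ and all $1/\pi_l^*$ and $1/\varphi_{lk}^*$. Let $N\ge H^{C_0}$, where $C_0$ is a large absolute constant. With probability $1-O(H^{-2})$, we have $|\hat Z_l|\le H^2$ for all $l$, and the density of $\Pi_N$ relative to the prior of $p$ is proportional to a function $\tilde J$ with*
$$|\tilde J(p)-J(p)|\le\tfrac12J(p)+e^{-N^{1/5}}\quad\text{for all }p .$$

*Proof.* We have $\mathbb E\sum_l(N_l/N-\lambda_l)^2\le1/N$. So, with probability at least $1-H^{-2}$, all these deviations are at most $H/\sqrt N$, and $N_l\ge N/(2H)$. Given such counts, $\mathbb E\sum_l|\hat Z_l|^2\le3H^2$, and Markov's inequality gives the bound on $\hat Z_l$.

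Define $\tilde J$ by (4), replacing the integrand on the left by $\prod_lf_l(u_l)\prod_{l\ge1,k}(\varphi_{lk}/\varphi_{lk}^*)^{\alpha-1}$. Where all of $|u_0|,\dots,|u_L|$ are at most $N^{1/8}$, equation (3) shows that the logarithms of the two integrands differ by at most $H^{O(1)}N^{-1/8}$. This is below $\log(3/2)$.

Elsewhere, both integrands are at most
$$H^{\alpha LK}\,e^{-N^{1/4}/(8H)}\exp\Big(-\sum_{l\ge1}\frac{|u_l|^2}{8H}\Big).$$
After integration and division by $\prod_l\int g_l$, this contributes at most $\exp(H^{O(1)}-N^{1/4}/(8H))\le e^{-N^{1/5}}$. ∎

### C.2 The Construction

Let the graph have $n$ vertices and edge set $E$, and let $1\le t\le|E|$. Introduce a variable $x_i$ for each vertex and one more variable $z$. We use $d=2|E|+1$ linear forms $y_j$, called *probes*. Each edge $\{i,i'\}$ gives the two probes $x_i-x_{i'}$ and $x_{i'}-x_i$. The last probe is $y_d=z$.

Let $b$ be the smallest integer that exceeds both $4(n+35d)/\varepsilon$ and a sufficiently large constant depending on $\varepsilon,\alpha$. With $C_0$ a sufficiently large absolute integer, put
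$$m=b^{24},\quad H=m^2,\quad N=H^{C_0},\quad \tau=H^{-10},\quad \eta=b^6/\sqrt N .$$

**Prevalences.** Define an affine map $q(x,z)\in\mathbb R^b$, with entries summing to one, as follows.

| Classes | Values of $b\,q_l$ |
|---|---|
| classes 1 and 2 | $(1-\varepsilon)bz$ and $(1-\varepsilon)b(1-z)$ |
| two for each vertex $i$ | $x_i$ and $z-x_i$ |
| two for each probe $j$ | $32+2y_j$ and $2-y_j$ |
| class $b$ | $b\tau$ |
| all others | equal shares of the remainder |

If $0\le x_i\le z\le1$ for all $i$, then $|y_j|\le1$ and the remainder is at least $\varepsilon b/2$. These inequalities are therefore equivalent to $q(x,z)\ge0$. Let $q^*=q(\frac14\mathbf 1,\frac12)$. Its entries are at least $\tau$, and $q_1^*=(1-\varepsilon)/2$.

**Outputs.** Let $T$ be the range of the linear part of $q$. Let $R$ be the orthogonal projector onto $T^\perp$, and put $W=R+\eta(I-R)$. Let $a_j\in\mathbb R^b$ have entries $1$ and $2$ on the first and second classes of probe $j$, and zeros elsewhere. The vectors $a_j$, $e_b$ and $\mathbf 1$ lie in $T^\perp$.

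With $\sigma=3d+4b\le5b$, let $\psi$ have the columns
$$\frac{a_j+b^{-4}\mathbf 1}{\sigma},\quad\frac{(3-b^{-4})\mathbf 1-a_j}{\sigma}\quad(j\le d),\qquad\frac{2\cdot\mathbf 1\pm We_l}{\sigma}\quad(l\le b).$$
Its rows sum to one, and its entries are at least $b^{-6}$. For zero-sum $v$,
$$\sigma^2|\psi^Tv|^2=2|Wv|^2+2\sum_j(a_j\cdot Wv)^2 .$$
The $a_j$ have disjoint supports, so
$$|Wv|/(5b)\le|\psi^Tv|\le|Wv|.\tag{6}$$

**Splitting.** The function $h(y)=\log((y+10)^2+78)$ is increasing on $[-1,1]$. It is strictly concave there, because $(y+10)^2>78$. Put
$$\delta=2h(0)-h(1)-h(-1)=\log\frac{178^2}{199\cdot159},\qquad\gamma=h(1)-h(0)=\log\frac{199}{178},$$
so that $0<\delta<\gamma$. Let $m_j=m$ for $j<d$, and let $m_d$ be an integer within one of $m\delta(t-\frac12)/\gamma$.

Split the first column of probe $j$, whose entries we denote by $\psi_{lj}$, into $m_j+1$ equal columns. The total number of outputs satisfies $m\le K\le bm$. The resulting $b\times K$ matrix, with uniform labeled proportions and prevalence $q^*$, is the *pooled model*.

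**Cloning.** Replace class $b$ by $D=K-b+1$ classes with the same row, sharing its labeled and unlabeled proportions equally. This defines $(\pi^*,p^*,\varphi^*)$ with $L=K$, and Lemma C.1 applies. We make $\varphi^*$ invertible at the end. All these parameters are rational and computable in polynomial time.

Pooling the clones turns the data into data from the pooled model. Write $\bar p$ for the pooled version of $p$, and $\bar V,\bar\zeta,\bar J$ for the quantities of the pooled model.

### C.3 Two Lemmas on the Pooled Model

Put $\psi_{0j}=\sum_lq_l^*\psi_{lj}$ and
$$s_j(q)=\psi_{0j}+b\sum_{l=1}^bq_l^2\psi_{lj},\qquad\Phi(q)=\sum_{j=1}^dm_j\log s_j(q).$$
Since $s_j\ge b^{-6}$, the function $\Phi$ is $H$-Lipschitz on the simplex.

Let OPT be the size of a maximum cut. If $\mathrm{OPT}\ge t$, let $z^\circ=1$ and let $x^\circ$ be the indicator of one side of a maximum cut. Otherwise let $z^\circ=0$ and $x^\circ=0$. Put $q^\circ=q(x^\circ,z^\circ)$.

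**Lemma C.2.** *If $q(x,z)\ge0$, then $\Phi(q(x,z))-\Phi(q^\circ)\ge\frac12m\delta|z-z^\circ|-O(m/b)$.*

*Proof.* Write $\omega=bq(x,z)$. The probe columns lie in $T^\perp$, so $\psi_{0j}=\sum_lq_l\psi_{lj}$. Hence
$$\sigma b\,s_j=\sum_l(a_{jl}+b^{-4})(\omega_l+\omega_l^2)=1068+120y_j+6y_j^2+O(b^{-2})=6e^{h(y_j)}+O(b^{-2}).$$
It follows that $\Phi=\text{const}+m\Psi+O(m/b)$, where
$$\Psi=\sum_{\{i,i'\}\in E}\big[h(x_i-x_{i'})+h(x_{i'}-x_i)-2h(0)\big]+\frac{\delta(t-\frac12)}{\gamma}\,[h(z)-h(0)].$$
By concavity, each edge term is at least $-\delta|x_i-x_{i'}|$, and $h(z)-h(0)\ge\gamma z$. Moreover,
$$\sum_E|x_i-x_{i'}|=\int_0^z\operatorname{cut}(\{i:x_i>\theta\})\,d\theta\le z\,\mathrm{OPT}.$$
Thus $\Psi\ge\delta z(t-\frac12-\mathrm{OPT})$, with equality at $(x^\circ,z^\circ)$. The coefficient of $z$ has absolute value at least $\delta/2$, and $z^\circ$ minimizes this linear function on $[0,1]$. ∎

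Let $M$ be the matrix that adds the split outputs back together.

**Lemma C.3.** *With probability $1-O(b^{-2})$, for all $q$ in the simplex,*
$$|M\bar\zeta(q)+\sqrt N\psi^T(q-q^*)|\le2b^2,\tag{7}$$
$$-2\log\bar J(q)=\mathrm{const}+\Phi(q)+Q(q)+O(m/b),\qquad0\le Q(q)\le b^6|M\bar\zeta(q)|^2.\tag{8}$$

*Proof.* Here $N_l$, $\hat Z_l$, $\lambda_l$ and $\Gamma_l$ refer to the pooled model. With probability at least $1-b^{-2}$, all $|N_l/N-\lambda_l|\le b/\sqrt N$. Condition on such counts. Then $\mathbb E|M\hat Z_l|^2\le2b$, so all $|M\hat Z_l|\le b^2$ with probability $1-O(b^{-2})$. Together with (2), this gives (7).

Let $P_j$ project orthogonally onto the zero-sum vectors supported on the $m_j+1$ split outputs of probe $j$. Each row of the confusion matrix is constant on these outputs. Therefore
$$\Gamma_lP_j=\frac{\psi_{lj}}{\lambda_l(m_j+1)}P_j,\qquad\bar V(q)P_j=\frac{s_j(q)}{m_j+1}P_j,\qquad MP_j=0 .$$
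For $u\sim\mathcal N(0,\bar V(q))$, the vectors $Mu,P_1u,\dots,P_du$ are thus independent, and they determine $u$. The covariance of $Mu$ has eigenvalues in $[b^{-6},b+1]$ on zero-sum vectors. Let $Q(q)$ be its inverse quadratic form at $M\bar\zeta(q)$. Then
$$-2\log\bar J(q)=\text{const}+\Phi(q)+Q(q)+O(b\log b)+\sum_j\frac{(m_j+1)|P_j\bar\zeta(q)|^2}{s_j(q)}.\tag{9}$$

It remains to show that the last sum is almost constant. The vector $P_j\hat Z_l$ is $\sqrt N/N_l$ times a sum of $N_l$ independent centered vectors. Each has norm at most one and covariance $\psi_{lj}P_j/(m_j+1)$. The squared norm of this sum has variance at most $N_l+2N_l^2/(m_j+1)$. The inner product of the sums for $l\ne l'$ has variance at most $N_lN_{l'}/(m_j+1)$.

Consequently $(m_j+1)\,P_j\hat Z_l\cdot P_j\hat Z_{l'}$ has variance $O(b^3m)$. Its mean is zero for $l\ne l'$, and for $l=l'$ it is
$$m_j\psi_{lj}N/N_l=m_j\psi_{lj}/\lambda_l+O(1).$$
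There are $O(b^3)$ triples $(j,l,l')$. By Chebyshev's inequality, with probability $1-O(b^{-2})$ all these variables are within $b^4\sqrt m$ of their means.

Since $P_j\bar\zeta(q)=P_j\hat Z_0-\sum_{l\ge1}q_lP_j\hat Z_l$, we obtain, uniformly in $q$,
$$(m_j+1)|P_j\bar\zeta(q)|^2=m_js_j(q)+O(b^4\sqrt m).$$
The last sum in (9) is therefore $\sum_jm_j+O(b^{11}\sqrt m)$, and $b^{11}\sqrt m=m/b$. ∎

### C.4 Proof of Theorem 2.3

Work on the events of Lemmas C.1 and C.3. We compare the posterior mass of unwanted points with that of $\{p:\bar p\in\mathcal B\}$, where
$$\mathcal B=\{(1-1/N)q^\circ+q/N:\ q\text{ in the simplex}\}.$$
On $\mathcal B$ we have $\sqrt N|W(\bar p-q^*)|\le2b^6$, because $q^\circ-q^*\in T$.

The symmetric Dirichlet$(\alpha)$ law on $b$ classes gives $\mathcal B$ mass at least $N^{-\alpha b}$, by a change of variables. Relative to that law, the prior of $\bar p$ has density $c_D\,\bar p_b^{\alpha(D-1)}$, with $c_D\ge1$. Hence $\{\bar p\in\mathcal B\}$ has prior mass at least $N^{-\alpha b}(\tau/2)^{\alpha D}\ge e^{-H^2}$.

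The proof now has five steps.

**Step 1: distant points.** The eigenvalues of $V(p)$ and $\bar V(\bar p)$ on $\mathbb R_0^K$ lie in $[1/H,2H]$. If $|\zeta(p)|>H^4$, then $J(p)\le e^{-H^6}$.

If $\bar p\in\mathcal B$, then (2) and (6) give $|\zeta(p)|\le3H^2$, since splitting a coordinate does not increase the Euclidean norm. So $J(p)\ge e^{-5H^5}$ there. The set $\{|\zeta|>H^4\}$ and the additive error in Lemma C.1 thus contribute posterior mass $o(1)$ as $b\to\infty$. Call the remaining points *near*.

**Step 2: removing the clones.** For near $p$, equations (2) and (6) and the bound $\|M\|\le H$ give
$$|R(\bar p-q^*)|\le|W(\bar p-q^*)|\le H^6/\sqrt N.\tag{10}$$
As $e_b\in T^\perp$, this implies $|\bar p_b-\tau|\le H^6/\sqrt N$. So $\bar p_b\le2\tau$, and $\bar p_b^{\alpha(D-1)}$ varies by a factor of at most two over near points.

The pooled frequency vector is a convex combination of the clones' frequency vectors. Hence
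$$|\zeta(p)-\bar\zeta(\bar p)|\le4H^2\tau .$$
The definition of $V$ gives $\|V(p)-\bar V(\bar p)\|\le4H\tau^2$. With $\tau=H^{-10}$, $|\zeta|\le H^4$ and the eigenvalue bounds, we conclude that $\log J(p)=\log\bar J(\bar p)+O(1)$.

**Step 3: concentration.** Let $p$ be near, with $|p_1-q_1^\circ|\ge\varepsilon$. By (10), the point $q'=\bar p-R(\bar p-q^*)$ of $q^*+T$ has entries at least $-H^6/\sqrt N$. With $\beta=H^{16}/\sqrt N$, the point $(1-\beta)q'+\beta q^*$ is nonnegative and lies within $O(\beta)$ of $\bar p$. It equals some $q(x,z)$ with $|z-z^\circ|\ge\varepsilon/2$. Lemma C.2 and the Lipschitz bound give
$$\Phi(\bar p)\ge\Phi(q^\circ)+m\delta\varepsilon/4-O(m/b).$$

If instead $\bar p'\in\mathcal B$, then $\Phi(\bar p')\le\Phi(q^\circ)+1$, and (6)–(8) give $Q(\bar p')\le9b^{18}=O(m/b)$. By (8) and Step 2,
$$J(p)/J(p')\le\exp\big(-m\delta\varepsilon/8+O(m/b)\big).$$
Also by Step 2, the prior mass of all near points is at most $2N^{\alpha b}$ times that of $\{\bar p\in\mathcal B\}$. Since $\log N^{\alpha b}=O(\alpha b\log b)$ and $m=b^{24}$,
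$$\Pi_N(|p_1-q_1^\circ|\ge\varepsilon)=o(1).$$
As $q_1^\circ=(1-\varepsilon)z^\circ$, this proves part 2 for large $b$.

**Step 4: least squares.** Let $\hat q$ minimize $|M\bar\zeta(q)|$ over the simplex. This is a convex least-squares problem in the grouped counts. By (7), $|M\bar\zeta(\hat q)|\le|M\bar\zeta(q^*)|\le2b^2$, and so $\sqrt N|\psi^T(\hat q-q^*)|\le4b^2$. Since $|Wv|\ge\eta|v|$, inequality (6) gives $|\hat q-q^*|\le20/b^3$. The proof of (7) did not use the value of $q^*$, so part 3 follows.

**Step 5: invertibility.** The determinant of $(1-\vartheta)\varphi^*+\vartheta I$ is a nonzero polynomial in $\vartheta$ of degree at most $K$. It is therefore nonzero for some $\vartheta=i/N^2$ with $1\le i\le K+1$, which can be found in polynomial time.

Replace $\varphi^*$ by this matrix. For any prevalence vector, the law of the data changes by at most $2N\vartheta=o(1)$ in total variation. The posterior and $\hat q$ are fixed functions of the data, so parts 2 and 3 are preserved. Part 1 now holds as well. ∎
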